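\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arccot}{arccot}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bPhi}{\bar\Phi}

\title{Stability of One-Sided Benjamini--Hochberg Testing at a Prescribed Level under Nonnegative Gaussian Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Benjamini--Hochberg (BH) procedure controls the false discovery rate (FDR) for one-sided Gaussian tests with nonnegative correlations. The procedure is discontinuous, so this guarantee need not survive small errors in the model. We prove an anti-concentration inequality showing that it does. Suppose that all $m$ Gaussian scores are nonnegatively correlated and that the level is $q\le1/3$. Multiply the $p$-values by arbitrary data-dependent factors in $[e^{-\delta},e^{\delta}]$, where $\delta\le\{\log(m/q)\}^{-18}$. Outside an event of probability $O(\delta^{1/35})$, only a fraction $O(\delta^{1/5})$ of the rejections changes. The bound holds at every such level, uniformly over the means and the strength of the correlations. It gives asymptotic FDR control for unmodified BH with non-Gaussian subjects, estimated variances and small covariance shift, under a moment condition and with $\log(m/q)$ at most a small power of the sample size. Two constructions mark its limits. With $\delta=(\log m)^{-1/3}$, the FDR can approach $2q-q^2$. If only the correlations involving true nulls are nonnegative, as the classical theorem permits, then for $q\le1/5$ BH applied to $t$-statistics of sub-Gaussian data can fail to control the FDR even asymptotically.
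\end{abstract}

\section{Introduction}

Positive correlation is the usual justification for applying the BH procedure \citep{bh} to dependent tests. For one-sided Gaussian scores, it is enough that each true null be nonnegatively correlated with every other score \citep{by}. The same holds for weighted BH \citep{grw,br}. Because the true nulls are unknown, \citet{oh} certifies the signs of all pairs from reference observations, and observes that this is more than the Gaussian theorem needs. That guarantee assumes normality, known variances and a correlation matrix common to the reference and testing samples. It could not be verified for the paper's neuroimaging data. Covariance shift, estimated variances and weaker sign conditions are left open there.

These questions turn on whether BH tolerates small errors in its input. BH selects the last crossing of an empirical distribution function and a line. If the two nearly touch elsewhere, a tiny error can change most of the rejections. The number of rejections is monotone in the level, so such jumps are rare at most levels and at a randomized level. This argument gives no information about the prescribed level at which an analysis is run.

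Existing results avoid the difficulty by assumption. \citet{ls} treat two-sided $t$-statistics with weak dependence and a diverging number of strong signals, and ask what happens when correlation becomes strong. Limit theorems for exchangeable and factor models rest on the behavior of a limiting curve at its crossing \citep{fdr,sun}. Recent worst-case results \citep{dob,lei,wei} concern exactly Gaussian nulls with unrestricted correlations, where nominal control fails. For a maximum, the corresponding difficulty is resolved by anti-concentration \citep{naz,cck15}, which underlies the high-dimensional central limit theorem \citep{cck13}. The extension of \citet{koz} to the $k$th largest coordinate loses a factor $k$, whereas BH involves ranks up to $m$.

We prove that BH is stable at every level $q\le1/3$ whenever all correlations are nonnegative (Theorem~\ref{thm:stable}). There is no condition on the means, on eigenvalues or on the decay of correlation. Weights up to $1/(3q)$ are allowed when the means are nonnegative. The proof divides the coordinates near the rejection threshold into two groups. One group can be raised together by a small shift of the Gaussian law. The other obeys a law of large numbers, and we show that it is too sparse to produce a tangency.

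Stability yields FDR control, up to a vanishing remainder, for studentized means of heterogeneous non-Gaussian subjects, under a moment condition and with $\log m$ a small power of the sample size (Theorem~\ref{thm:robust}). The signs may be certified from the testing subjects or from a cohort with slightly different correlations (Corollary~\ref{cor:cert}).

We then show that the tolerated error must decrease as a power of $\log m$ (Theorem~\ref{thm:polylog}). Relative accuracy $1+o(1)$ of all $p$-values is therefore insufficient. We also show that the signs between nonnull coordinates cannot be ignored (Theorem~\ref{thm:nullindex}). The all-pairs condition of \citet{oh} survives normal approximation, and the condition of \citet{by} does not. Our exponents are far from optimized, and the bounds are not numerically informative at realistic sample sizes.

\section{Setup}

We test $H_j\colon\mu_j\le0$ for $j\in[m]=\{1,\ldots,m\}$ and write $I_0=\{j:\mu_j\le0\}$. A rejection set $R$ has $\FDP(R)=|R\cap I_0|/(|R|\vee1)$ and $\FDR(R)=\E\,\FDP(R)$. A score $z_j$ has $p$-value $\bPhi(z_j)$, where $\bPhi$ is the standard normal tail and $\phi$ its density. Weights are treated as fixed. Weights learned from independent data are covered by conditioning on those data. The letters $c,C$ denote positive constants, which are absolute outside Section~\ref{sec:limits}.

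\subsection{Weighted step-up rule}

\begin{assumption}[Level and weights]\label{ass:w}
The weights satisfy $w_j>0$, $\sum_jw_j=m$ and $qw_j\le1/3$. Either all weights equal one, or $\mu_j\ge0$ for all $j$.
\end{assumption}

Put $a_j=qw_j/m$ and $\ell=\max_j\log(1/a_j)\ge\log(3m)$. For ordinary BH, the assumption says only that $q\le1/3$, and $\ell=\log(m/q)$. For $z\in\mathbb R^m$ and $H\subseteq[m]$, define
\[
U_j=U_j(z_j)=\log\{\bPhi(z_j)/a_j\},\qquad
N_H(v;z)=\#\{j\in H:U_j\le v\},\qquad N=N_{[m]}.
\]
Let $R_s(z)$ be the weighted BH rejection set at level $qe^s$. Its size $K_s(z)$ is the largest integer $i\ge1$ with $N(\log i+s;z)\ge i$, or zero if there is none, and $R_s=\{j:U_j\le\log K_s+s\}$. The set $R_s(z)$ increases with $s$ and with each $z_j$. For real $v$,
\begin{equation}\label{eq:feas}
N(v+s;z)\ge e^v\quad\Longrightarrow\quad K_s(z)\ge N(v+s;z),
\end{equation}
because the integer $i=N(v+s;z)$ then has $\log i\ge v$.

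\subsection{Approximately linear scores}

The stability theorem concerns Gaussian scores. Its applications use the following model.

\begin{assumption}[Approximately linear scores]\label{ass:lin}
The scores are
\[
T_j=\frac{L_j+r_j}{\widehat\sigma_j},\qquad L=\mu+n^{-1/2}\sum_{i=1}^n\xi_i,\qquad \widehat\sigma_j>0.
\]
The vectors $\xi_i\in\mathbb R^m$ are independent and centered, and $\Gamma=n^{-1}\sum_i\Cov(\xi_i)$ has unit diagonal. For some $A\ge\sqrt\ell$,
\[
n\ge A^{700},\qquad \frac1n\sum_i\E\|\xi_i\|_\infty^4\le A^8,\qquad
\Pr\Big\{\max_j(|r_j|+|\widehat\sigma_j-1|)>A^{-38}\Big\}\le\frac1A .
\]
\end{assumption}

The errors $r_j$ and scales $\widehat\sigma_j$ may depend on the $\xi_i$ in any way.

\begin{example}[One-sample $t$-statistics]\label{ex:t}
Let $V_1,\ldots,V_n$ be independent with common mean $\theta$ and possibly different laws. Set $\sigma_j^2=n^{-1}\sum_i\operatorname{Var}(V_{ij})$, $\xi_{ij}=(V_{ij}-\theta_j)/\sigma_j$ and $A=n^{1/700}$. Suppose that $\E\exp(|\xi_{ij}|/B)\le2$, where $B\ge1$ and $B\ell\le cn^{1/350}$. Then $\E\|\xi_i\|_\infty^4\le(CB\ell)^4\le A^8$. Nemirovski's inequality states that $\E\|\sum_iY_i\|_\infty^2\le C\log(2p)\sum_i\E\|Y_i\|_\infty^2$ for independent centered $Y_i\in\mathbb R^p$ \citep{nem}. It bounds the expected largest entrywise difference between $\Gamma$ and the sample covariance of the $\xi_i$ by $CA^5n^{-1/2}$. Hence the $t$-statistics satisfy Assumption~\ref{ass:lin} for large $n$, with $\mu_j=\sqrt n\,\theta_j/\sigma_j$ and $r_j=0$.
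\end{example}

\section{Certified weighted testing with a tolerance}\label{sec:method}

We follow the routing scheme of \citet{oh}, but let the certificate tolerate slightly negative estimates. Put $\tau=A^{-76}/2$, and let $\widehat\Gamma$ be any statistic with
\begin{equation}\label{eq:est}
\Pr\Big(\max_{i,j}|\widehat\Gamma_{ij}-\Gamma_{ij}|>\tau\Big)\le\beta .
\end{equation}
Independence from the testing scores is not required. In Example~\ref{ex:t}, the sample correlation matrix of the testing subjects qualifies with $\beta=C/A$. One may also use a reference cohort whose population correlations are within $\tau/2$ of $\Gamma$ and are estimated to within $\tau/2$ with probability $1-\beta$.

The certificate accepts if $\min_{i,j}\widehat\Gamma_{ij}\ge-\tau$. With $c_m=\sum_{i\le m}1/i$, the routed rule applies weighted BH at level $q_1=qc_m/(c_m+1)$ on acceptance, and at level $q_0=q/(c_m+1)$ otherwise. Thus $q_1/q\to1$ as $m\to\infty$.

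\section{Theory}

In Sections~\ref{sec:stab} and~\ref{sec:robust}, $A\ge\sqrt\ell$ and $\delta=A^{-35}$. We may assume that $A$ exceeds a large absolute constant, since the theorems are otherwise trivial. Note that $m\le e^{A^2}$.

Let $\mathcal U=[-1,\log m+0.1]$ and $t_j(v)=\bPhi^{-1}(a_je^v)$, so that $U_j\le v$ exactly when $z_j\ge t_j(v)$. Write $\lambda=\phi/\bPhi$ and $\kappa(t)=\lambda(t)/t-1$. We use the standard facts that $0<\lambda'<1$ and $t+t/(t^2+2)\le\lambda(t)\le t+1$ for $t\ge0$. Also $\lambda(1/3)>1$, $\bPhi(1/3)>e^{0.1}/3$ and $t_j'=-1/\lambda(t_j)$. On $\mathcal U$ these give
\begin{equation}\label{eq:range}
\tfrac13\le t_j\le2A,\quad 1\le\lambda(t_j)\le2A,\quad
\frac1{2A}\le-t_j'\le1,\quad |t_j''|\le1,\quad \kappa(t_j)\ge\frac1{3A^2}.
\end{equation}

\subsection{Stability at a prescribed level}\label{sec:stab}

In this subsection Assumption~\ref{ass:w} holds and $Z\sim N_m(\mu,\Gamma)$, where $\Gamma$ is a possibly singular correlation matrix with nonnegative entries. The seminorm $\|b\|_\Gamma=(b^\top\Gamma b)^{1/2}$ then satisfies
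\begin{equation}\label{eq:mono}
|b_j|\le b'_j\text{ for all }j\quad\Longrightarrow\quad\|b\|_\Gamma\le\|b'\|_\Gamma .
\end{equation}

\begin{lemma}[Decomposition]\label{lem:dec}
For $S\subseteq[m]$ and $\rho>0$, there are $D\subseteq S$ and $d\in[0,\infty)^m$ such that
\[
\sum_{i\in D}\Gamma_{ij}\le\rho\quad(j\in D),\qquad d_j\ge1\quad(j\in S\setminus D),
\]
and $\|N(yd,\Gamma)-N(0,\Gamma)\|_{\rm TV}\le y\sqrt{|S|/\rho}$ for all $y\ge0$.
\end{lemma}

\begin{proof}
Let $b$ maximize $\rho\sum_jb_j-\|b\|_\Gamma^2/2$ over vectors in $[0,1]^m$ supported on $S$. For $j\in S$, optimality gives $(\Gamma b)_j\le\rho$ if $b_j>0$, and $(\Gamma b)_j\ge\rho$ if $b_j<1$. Take $D=\{j:b_j=1\}$ and $d=\Gamma b/\rho$. The displayed claims follow because $\Gamma$ has nonnegative entries. Also $\|b\|_\Gamma^2\le\rho|S|$. If $G$ is standard normal, shifting $\Gamma^{1/2}G$ by $yd$ amounts to shifting $G$ by a vector of length $y\|b\|_\Gamma/\rho$. This length bounds the total variation distance.
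\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
\begin{enumerate}
\item[(a)] Suppose $\sum_{i\in D}\Gamma_{ij}\le\rho$ for $j\in D$. Let $\Sigma=\sum_{j\in D}f_j(Z_j)$ with $0\le f_j\le1$, and let $0<\chi\le1$. If $\E\Sigma\le\nu$, then $\Pr\{\Sigma>(1+\chi)\nu\}\le e^{-\chi^2\nu/(3\rho)}$. If $\E\Sigma\ge\nu$, the same bound holds for $\Pr\{\Sigma<(1-\chi)\nu\}$.
\item[(b)] Let $\Psi(z)=\max_{b\in\mathcal B}\sum_jb_jf_j(z_j)$, where the $f_j$ are $\Lambda$-Lipschitz and $\mathcal B$ is a compact set of nonnegative vectors with $\|b\|_\Gamma\le\sigma$. Then $\Pr\{|\Psi(Z)-\E\Psi(Z)|\ge y\}\le2e^{-y^2/(2\sigma^2\Lambda^2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the row-sum bound gives $\Gamma_{DD}\preceq\rho I$. Under this condition, Theorem~1 of \citet{cdp} states that $\E\prod_{j\in D}F_j(Z_j)\le\prod_{j\in D}\{\E F_j(Z_j)^\rho\}^{1/\rho}$ for nonnegative $F_j$. Hence $\E e^{s\Sigma/\rho}\le\exp\{(e^s-1)\E\Sigma/\rho\}$ for all real $s$, and Chernoff's bounds follow.

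In (b), write $f_j(z_j)-f_j(z_j')=\gamma_j(z_j-z_j')$ with $|\gamma_j|\le\Lambda$. By \eqref{eq:mono}, $\|(b_j\gamma_j)_j\|_\Gamma\le\sigma\Lambda$. Thus $G\mapsto\Psi(\mu+\Gamma^{1/2}G)$ is $\sigma\Lambda$-Lipschitz, and Gaussian concentration applies.
\end{proof}

Fix $u\in[0,\log m]$ and set
\[
k=e^u,\qquad \epsilon=A^{-2}/100,\qquad\omega=A^{-7},\qquad\sigma=2kA^{-20}.
\]
Let $g$ be the symmetric triangular probability density on $[u-\omega,u]$, and define
\[
\Psi(z)=\max\Big\{\sum_{j\in D}g(U_j(z_j)):D\subseteq[m],\ \|\one_D\|_\Gamma\le\sigma\Big\}.
\]
This is the largest density near $u$ of a weakly correlated set chosen after seeing the data. The step-up boundary $e^v$ has slope $k$ at $u$. The next lemma shows that such a set cannot match this slope unless the count already exceeds the boundary. Its proof uses a level-crossing calculation in the manner of \citet{rice}.

\begin{lemma}[Weakly correlated sets do not produce tangency]\label{lem:thin}
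\[
\Pr\{\Psi(Z)>(1-\epsilon)k,\ N(u+\omega;Z)<(1+\epsilon)k\}\le2e^{-cA^2}.
\]
\end{lemma}

\begin{proof}
The functions $g\circ U_j$ are $8A/\omega^2$-Lipschitz, and $8A\sigma/\omega^2=16kA^{-5}$. If $\E\Psi(Z)\le(1-2\epsilon)k$, the claim follows from Lemma~\ref{lem:conc}(b). Assume therefore that $\E\Psi(Z)>(1-2\epsilon)k$. We construct a weakly correlated fractional set, of expected size greater than $k$, that lies beyond the threshold.

\emph{Construction.} Let $D(z)$ be the first maximizer in the definition of $\Psi(z)$, in a fixed order of subsets. Take independent $X,X'\sim N(0,\Gamma)$, and put $Z(\theta)=\mu+X\cos\theta+X'\sin\theta$ and $Z=Z(0)$. This process is stationary, and $\dot Z(0)=X'$ is independent of $Z$. Since $U_j'=-\lambda$, the function $f_j=(g\circ U_j)\lambda$ is a probability density, and it is bounded by $4A/\omega$. Let $\Theta_j$ be the set of $\theta\in(-2\pi,0)$ such that $Z_j(\theta')>Z_j(\theta)$ for all $\theta'\in(\theta,0]$. Define
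\[
b_j=\int_{\Theta_j}\one\{j\in D(Z(\theta))\}\,f_j(Z_j(\theta))\,\dot Z_j(\theta)\,d\theta .
\]
On $\Theta_j$, the function $Z_j(\cdot)$ is injective and has nonnegative derivative. A change of variables gives $0\le b_j\le1$. Moreover, $b_j>0$ implies $U_j(Z_j)\le u$.

Outside an event of probability $me^{-9A^2/2}$, we have $X_j^2+X_j'^2\le9A^2$, and hence $|\dot Z_j|\le3A$, for all $j$. Then \eqref{eq:mono} and the triangle inequality give
\begin{equation}\label{eq:bnorm}
\|b\|_\Gamma\le\frac{12A^2}{\omega}\int_{-2\pi}^0\|\one_{D(Z(\theta))}\|_\Gamma\,d\theta\le\sigma':=48\pi kA^{-11}.
\end{equation}

\emph{Expected size.} For $v>0$, the function $y\cos\theta+v\sin\theta$ stays above $y$ from time zero until time $2\arccot(y/v)\in(0,2\pi)$. Stationarity and Fubini's theorem therefore give
\[
\E b_j=\E\big[\one\{j\in D(Z)\}f_j(Z_j)M(Z_j-\mu_j)\big],\qquad
M(y)=2\int_0^\infty v\arccot(y/v)\phi(v)\,dv .
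\]
The function $M$ is decreasing. For $y\ge0$, polar coordinates give
\[
\bPhi(y)=\frac1\pi\int_y^\infty\arccos(y/r)\,re^{-r^2/2}\,dr=\phi(y)M(y),
\]
where the second equality uses $r^2=y^2+v^2$.

For $z>0$, put $\nu=\min(\mu_j,z)$. Convexity gives $e^{\nu y}\ge1+(y/z)(1-e^{-\nu z})$ for $y\ge0$. Since $\int_0^\infty ye^{-zy-y^2/2}dy=1-z/\lambda(z)$,
\begin{equation}\label{eq:gain}
\lambda(z)M(z-\mu_j)\ge\lambda(z)\int_0^\infty e^{\nu y-zy-y^2/2}\,dy\ge1+\kappa(z)(1-e^{-\nu z}).
\end{equation}
Let $\kappa_0\ge1/(3A^2)$ be the minimum of $\kappa$ over the supports of all the $f_j$. On the support of $f_j$, the right side of \eqref{eq:gain} is at least $1+\kappa_0-2\kappa_0e^{-\nu z}$. If the means are nonnegative, this holds because $e^{-\nu z}\le1$. If the weights are equal, the supports coincide and have length at most $\omega$. As $\kappa'$ is bounded on $[1/3,\infty)$, we then have $\kappa\le\kappa_0+C\omega\le2\kappa_0$ there, which gives the same bound.

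For either value of $\nu$, $e^{-\nu z}\phi(z-\mu_j)\le\phi(z)$. Also
\[
\sum_j\int g(U_j(z))\phi(z)\,dz=\sum_ja_j\int g(v)e^v\,dv\le qk\le k/3 .
\]
Consequently,
\[
\E\sum_jb_j\ge(1+\kappa_0)\E\Psi(Z)-\tfrac23\kappa_0k\ge(1+\kappa_0/4-2\epsilon)k\ge(1+6\epsilon)k .
\]

\emph{Conclusion.} Let $\psi$ equal one on $(-\infty,u]$ and zero on $[u+\omega,\infty)$, and be linear in between. Let $\Psi^*(z)$ be the maximum of $\sum_jb'_j\psi(U_j)$ over $b'\in[0,1]^m$ with $\|b'\|_\Gamma\le\sigma'$. By \eqref{eq:bnorm},
\[
\E\Psi^*(Z)\ge(1+6\epsilon)k-m^2e^{-9A^2/2}\ge(1+2\epsilon)k.
\]
Lemma~\ref{lem:conc}(b) applies with $\Lambda=2A/\omega$, and $\sigma'\Lambda\le CkA^{-3}$. Thus $N(u+\omega;Z)\ge\Psi^*(Z)\ge(1+\epsilon)k$ with probability at least $1-2e^{-cA^2}$.
\end{proof}

\begin{theorem}[Stability at a prescribed level]\label{thm:stable}
Suppose Assumption~\ref{ass:w} holds and $Z\sim N_m(\mu,\Gamma)$, where $\Gamma$ is a correlation matrix with nonnegative entries. For $0<\delta\le\ell^{-35/2}$,
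\begin{equation}\label{eq:stable}
\Pr\big\{K_\delta(Z)>\exp(2\delta^{1/5})K_{-\delta}(Z)\big\}\le C\delta^{1/35}.
\end{equation}
Let $\widetilde P_j$ be any random variables with $|\log\{\widetilde P_j/\bPhi(Z_j)\}|\le\delta$, and let $\widetilde R$ be their weighted BH rejection set at level $q$. Then $|\widetilde R\,\triangle\,R_0(Z)|\le C\delta^{1/5}|R_0(Z)|$ with probability at least $1-C\delta^{1/35}$, and
\[
\FDR(\widetilde R)\le q+C\delta^{1/35}.
\]
\end{theorem}

\begin{proof}
Take $A=\delta^{-1/35}$, so that $A\ge\sqrt\ell$ and $\omega=\delta^{1/5}$. The event in \eqref{eq:stable} is covered by the events
\[
E_u=\{k\le K_\delta(Z)\le ke^\omega,\ K_{-\delta}(Z)<ke^{-\omega}\},\qquad k=e^u,
\]
as $u$ runs over the at most $2A^9$ multiples of $\omega$ in $[0,\log m]$. We show that $\Pr(E_u)\le CA^{-10}$. By \eqref{eq:feas}, on $E_u$ we have
\[
N(u+\omega;Z)<(1+\epsilon)k,\qquad N(u+0.1;Z)<2k .
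\]
By Lemma~\ref{lem:thin}, it is enough to bound the probability of $E_u'=E_u\cap\{\Psi(Z)\le(1-\epsilon)k\}$.

\emph{Localization.} Put $h=A^{-2}/200$. Write $Z=Y+hX$ with independent $Y\sim N(\mu,(1-h^2)\Gamma)$ and $X\sim N(0,\Gamma)$. Let $S=\{j:Y_j\ge t_j(u+0.05)\}$. The event $\mathcal G=\{\|X\|_\infty\le2A\}$ has probability at least $1-2e^{-A^2}$. On $\mathcal G$, \eqref{eq:range} gives
\[
\{j:U_j(Z_j)\le u+2\omega\}\subseteq S\subseteq\{j:U_j(Z_j)\le u+0.1\}.
\]
In particular, $|S|\le2k$ on $E_u'\cap\mathcal G$. For the rest of the bound, condition on a value of $Y$ with $|S|\le2k$.

Apply Lemma~\ref{lem:dec} with $\rho=kA^{-40}$ to obtain $D$ and $d$. Then $\|\one_D\|_\Gamma^2\le2k\rho\le\sigma^2$. The points $U_j(Z_j)$, $j\in D$, have intensity
\[
p(v)=\frac{\partial}{\partial v}\sum_{j\in D}\bPhi\Big(\frac{t_j(v)-Y_j}h\Big).
\]
By \eqref{eq:range}, $|p'|\le Ck/h^2$. Hence $|p(v)-p(u)|\le CkA^{-3}\le\epsilon k/10$ for $|v-u|\le2\omega$.

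\emph{Case 1: $p(u)\ge(1-\epsilon/2)k$.} The sum $\sum_{j\in D}g(U_j)$ has mean at least $(1-0.6\epsilon)k$. Apply Lemma~\ref{lem:conc}(a) to the terms $\omega g(U_j)/2$, viewed as functions of $X_j$, with $\chi=\epsilon/4$. The sum exceeds $(1-\epsilon)k$ outside an event of probability $\exp(-c\epsilon^2\omega k/\rho)\le e^{-cA^2}$. The sum is at most $\Psi(Z)$, so $E_u'$ has probability at most $e^{-cA^2}$.

\emph{Case 2: $p(u)<(1-\epsilon/2)k$.} Put $x=A^{-32}$. Consider the intervals $[i\delta,i\delta+x+3\delta]$, $i\in\mathbb Z$, that lie in $[u-2\omega,u+2\omega]$. There are at most $CA^{28}$ of them. In each, the expected number of points $U_j$ with $j\in D$ is at most
\[
(1-0.4\epsilon)k(x+3\delta)\le(1-0.3\epsilon)kx.
\]
Apply Lemma~\ref{lem:conc}(a) with $\chi=\epsilon/10$, noting that $\epsilon^2kx/\rho\ge cA^4$. Outside an event of probability $CA^{28}e^{-cA^4}$, every interval contains at most $(1-0.2\epsilon)kx\le k(1-e^{-x})$ such points.

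Suppose that this holds together with $E_u\cap\mathcal G$. Put $v=\log K_\delta(Z)\in[u,u+\omega]$ and $Z^*=Z+2xd$. There are $e^v$ indices with $U_j(Z_j)\le v+\delta$, and all lie in $S$. Those outside $D$ satisfy
\[
Z_j^*\ge t_j(v+\delta)+2x\ge t_j(v-x-\delta).
\]
Those in $D$ also satisfy $Z_j^*\ge t_j(v-x-\delta)$, unless $U_j(Z_j)\in(v-x-\delta,v+\delta]$. This range lies in one of the intervals above. Therefore
\[
N(v-x-\delta;Z^*)\ge e^v-k(1-e^{-x})\ge e^{v-x}.
\]
By \eqref{eq:feas}, $Z^*$ belongs to the increasing set $\mathcal A=\{z:K_{-\delta}(z)\ge ke^{-\omega}\}$, whereas $Z\notin\mathcal A$. Since $d\ge0$, Lemma~\ref{lem:dec} gives
\[
\Pr(Z^*\in\mathcal A,\ Z\notin\mathcal A)=\Pr(Z^*\in\mathcal A)-\Pr(Z\in\mathcal A)
\le\frac{2x}h\sqrt{\frac{2k}\rho}\le CA^{-10}.
\]
Averaging the two cases over $Y$ proves \eqref{eq:stable}.

Both $\widetilde R$ and $R_0(Z)$ lie between $R_{-\delta}(Z)$ and $R_\delta(Z)$. Outside the event in \eqref{eq:stable}, this bounds their symmetric difference and shows that their FDPs differ by at most $C\delta^{1/5}$. Finally, $\FDR\{R_0(Z)\}\le q$ for nonnegatively correlated one-sided Gaussian tests \citep{by,br}.
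\end{proof}

\subsection{FDR control beyond the Gaussian model}\label{sec:robust}

Call $z$ and $z'$ \emph{$\eta$-close} if
\[
N_H(v;z)\le e^\eta N_H(v+\eta;z')\quad\text{and}\quad N_H(v;z')\le e^\eta N_H(v+\eta;z)
\]
for $H\in\{[m],I_0\}$ whenever $v,v+\eta\in\mathcal U$. Along a chain of close vectors, the values of $\eta$ add. By \eqref{eq:range}, $t_j(v)-t_j(v+\delta/6)\ge A^{-36}/12$. Hence $z$ and $z'$ are $\delta/6$-close if
\begin{equation}\label{eq:coord}
\max(z_j,z_j')\ge t\ \Longrightarrow\ \min(z_j,z_j')\ge t-CA^{-37}\qquad(j\in[m],\ 0\le t\le2A).
\end{equation}
The next lemma adapts the smoothing and coupling method of \citet{cck13,cck14} from maxima to counts. It needs no sign condition.

\begin{lemma}[Coupling of counts]\label{lem:couple}
Under Assumptions~\ref{ass:w} and~\ref{ass:lin}, $T$ can be coupled with $Z\sim N_m(\mu,\Gamma)$ so that the two are $\delta/3$-close with probability at least $1-C/A$.
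\end{lemma}

\begin{proof}
The vectors $T$ and $L$ satisfy \eqref{eq:coord} with probability at least $1-1/A$. It remains to make $L$ and $Z$ $\delta/6$-close. Put $\eta=\delta/24$, $b=4A^3/\eta$ and $\psi(y)=1/(1+e^{-y})$. For nonempty $H\in\{[m],I_0\}$, define $\widetilde N_H(v;z)=\sum_{j\in H}\psi\{b(z_j-t_j(v))\}$. If $v\pm\eta\in\mathcal U$, then \eqref{eq:range} gives
\[
(1-e^{-2A^2})N_H(v-\eta;z)\le\widetilde N_H(v;z)\le N_H(v+\eta;z)+e^{-A^2}.
\]
Let $F(z)\in\mathbb R^J$ list the values $\log\widetilde N_H(v;z)$ for $v\in\mathcal U\cap\eta\mathbb Z$, so that $J\le CA^2/\eta$. Because counts are integers, $\|F(z)-F(z')\|_\infty\le2\eta$ implies that $z$ and $z'$ are $4\eta$-close.

For a closed set $B\subseteq\mathbb R^J$, let $B^\eta$ be its $\eta$-enlargement in the maximum norm. Convolve $\one_{B^\eta}$ with a product of smooth densities on $[-\eta,\eta]$. This gives $\varphi$ with $\one_B\le\varphi\le\one_{B^{2\eta}}$ whose partial derivatives of order $r\le3$ are bounded by $C\eta^{-r}$. Since $|\psi^{(r)}|\le\psi$ for $r\le3$, the $r$th derivative of each coordinate of $F$ in direction $y$ is bounded by $Cb^r\|y\|_\infty^r$. The third derivative of $\varphi\circ F$ in direction $y$ is therefore bounded by
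\[
C(Jb/\eta)^3\|y\|_\infty^3\le CA^{330}\|y\|_\infty^3.
\]
Replace the $\xi_i$ one at a time by independent $\zeta_i\sim N(0,\Cov\xi_i)$, which satisfy $\E\|\zeta_i\|_\infty^3\le CA^3\E\|\xi_i\|_\infty^3$. The Taylor terms of orders one and two cancel, so
\[
|\E\varphi(F(L))-\E\varphi(F(Z))|\le CA^{333}n^{-3/2}\sum_i\E\|\xi_i\|_\infty^3\le CA^{339}n^{-1/2}\le C/A .
\]
Thus $\Pr\{F(L)\in B\}\le\Pr\{F(Z)\in B^{2\eta}\}+C/A$ for all closed $B$. By the theorem of \citet{str}, $F(L)$ and $F(Z)$ can be coupled to within $2\eta$ outside an event of probability $C/A$. Regular conditional distributions extend this coupling to $(T,L)$ and $Z$.
\end{proof}

\begin{theorem}[FDR control for approximately linear scores]\label{thm:robust}
Suppose Assumptions~\ref{ass:w} and~\ref{ass:lin} hold and $\Gamma_{ij}\ge-A^{-76}$ for all $i,j$. Then weighted BH at level $q$ satisfies
\[
\FDR\{R_0(T)\}\le q+C/A .
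\]
In particular, in Example~\ref{ex:t} with nonnegative correlations, ordinary BH at any level $q\le1/3$ has FDR at most $q+Cn^{-1/700}$.
\end{theorem}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:couple}. Put $\varrho=A^{-76}$ and
\[
Z^+=\mu+(Z-\mu+\sqrt\varrho\,G\one)/\sqrt{1+\varrho},
\]
where $G\sim N(0,1)$ is independent. The correlations of $Z^+$ are nonnegative. Outside an event of probability $C/A$, the vectors $Z$ and $Z^+$ satisfy \eqref{eq:coord}, and $T$ and $Z^+$ are $\delta/2$-close. We work on this event.

Let $K,V$ be the numbers of rejections and false rejections in $R_0(T)$, and let $K_\pm,V_\pm$ be those in $R_{\pm\delta}(Z^+)$. If $K\ge1$, closeness gives $N(\log K+\delta/2;Z^+)\ge e^{-\delta/2}K$, so $K_+\ge e^{-\delta/2}K$ by \eqref{eq:feas}. It follows that
\[
V\le e^{\delta/2}N_{I_0}(\log K+\delta/2;Z^+)\le e^{\delta/2}V_+.
\]
If $K_-\ge1$, closeness gives $N(\log K_--\delta/2;T)\ge e^{-\delta/2}K_-$, and the same argument bounds $K$ and $V$ from below. In all cases,
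\[
e^{-\delta/2}K_-\le K\le e^{\delta/2}K_+,\qquad e^{-\delta/2}V_-\le V\le e^{\delta/2}V_+ .
\]
The counts for $R_0(Z^+)$ obey the same bounds. By Theorem~\ref{thm:stable},
\[
V_+-V_-\le K_+-K_-\le CA^{-7}K_-
\]
outside a further event of probability $C/A$. The FDPs of $R_0(T)$ and $R_0(Z^+)$ then differ by at most $C/A$. Since $\FDR\{R_0(Z^+)\}\le q$, the claim follows.
\end{proof}

\begin{corollary}[Certification under covariance shift]\label{cor:cert}
Suppose Assumptions~\ref{ass:w} and~\ref{ass:lin} hold with $A^2\ge2\ell$, and that \eqref{eq:est} holds. For every $\Gamma$, the routed rule of Section~\ref{sec:method} has FDR at most $q+\beta+C/A$. If all entries of $\Gamma$ are nonnegative, the certificate accepts with probability at least $1-\beta$.
\end{corollary}

\begin{proof}
The last claim follows from \eqref{eq:est}. Replacing $q$ by $q_0$ or $q_1$ at most doubles $\ell$. If $\min\Gamma_{ij}\ge-2\tau$, Theorem~\ref{thm:robust} applies to both branches. The routed FDP is at most the sum of their FDPs, and $q_0+q_1=q$.

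Otherwise the certificate accepts with probability at most $\beta$. Apply Lemma~\ref{lem:couple} with $a_j=q_0w_j/m$. Outside an event of probability $C/A$, the FDP of the fallback is at most
\[
e^\delta\sum_{j\in I_0}\max_{1\le i\le m}\frac{\one\{\bPhi(Z_j)\le e^\delta a_ji\}}i .
\]
Each maximum is a decreasing function of a superuniform variable, so its mean is at most $e^\delta a_jc_m$. The total mean is at most $e^{2\delta}q_0c_m\le q+C/A$.
\end{proof}

The certificate therefore accepts with high probability at independence. This is consistent with the boundary obstruction of \citet{oh}, since it may also accept slightly negative correlations.

\subsection{Limits of stability}\label{sec:limits}

Constants may now depend on $q$. The first construction uses the random energy model near its critical temperature, where a random sum concentrates below its mean \citep{bkl}.

\begin{theorem}[A logarithmic tolerance is necessary]\label{thm:polylog}
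Fix $0<q\le1/3$. There are Gaussian models with $m\to\infty$, nonnegative means and nonnegative correlations, and variables $\widetilde P_j$ with $|\log\{\widetilde P_j/\bPhi(Z_j)\}|\le(\log m)^{-1/3}$, for which ordinary BH has $\liminf\FDR(\widetilde R)\ge2q-q^2$.
\end{theorem}

\begin{proof}
Let $M\to\infty$, define $b$ by $\bPhi(b)=1/M$, and put $t_0=\sqrt2b+1$. Choose $\Pi$ so that $f(x)=\Pi e^x\bPhi(x)$ has maximum $1/q-1$. Take $M$ blocks of $M^8$ nonnull scores. Those in block $i$ are $1+(W_i+\varepsilon_j)/\sqrt2$, where all $W_i,\varepsilon_j$ are independent standard normal variables. Add independent standard normal nulls to reach $m=\lceil M^9e^{t_0-1/2}/\Pi\rceil$. The nonnull fraction is $O(e^{-b})$, and $\log m\sim9b^2/2$.

We have $\phi(\sqrt2y-w)\phi(w)=\phi(y)\phi(y-\sqrt2w)$. Hence, given $W$, the intensity of nonnull scores at $t=t_0+x$ is
\[
\{1+O(m^{-1})\}\,m\phi(t)\,\frac\Pi M\sum_{i=1}^M\frac{h(x,W_i)}{\phi(W_i)},\qquad
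h(x,w)=\sqrt2\,e^x\phi\{x-\sqrt2(w-b)\}.
\]
Put $b'=b+(\log b)/(2b)$. With probability tending to one, all $|W_i|\le b'$. Let $Q(x)$ be $M^{-1}\sum_ih(x,W_i)/\phi(W_i)$ with the terms having $|W_i|>b'$ removed. Since $\sup_xh(x,w)\le Ce^{\sqrt2(w-b)}$,
\[
\E Q(x)=\int_{-b'}^{b'}h(x,w)\,dw=e^x\bPhi(x)+O(b^{-1}\log b)
\]
uniformly in $x$. For $w\le b'$ we have $\int\{h^2+(\partial_xh)^2\}dx\le C$. The inequality $\sup F^2\le\int(F^2+F'^2)$ then gives
\[
\E\sup_x|Q(x)-\E Q(x)|^2\le\frac CM\int_{-b'}^{b'}\frac{dw}{\phi(w)}\le Cb^{-3/2}.
\]
The intensity is thus $m\phi(t)\{f(t-t_0)+O_P(b^{-3/4})\}$, uniformly in $t$.

The average of $f(\cdot-t_0)$ under $\phi$ on $[t,\infty)$ is $f(t-t_0)+O(1/b)$ for all $t\ge0$. For $t\ge b$ this holds because $f$ is Lipschitz, and for $t\le b$ both quantities are $O(e^{b-t_0})$. Put $\delta=(\log m)^{-1/3}\asymp b^{-2/3}$. Since $m\bPhi(2.9b)\ge e^{b^2/4}$, Bernstein's inequality given $W$ and a union bound yield
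\[
\frac{\#\{j\in I_0:Z_j\ge t\}}{m\bPhi(t)}=1+o_P(\delta),\qquad
\frac{\#\{j\notin I_0:Z_j\ge t\}}{m\bPhi(t)}=f(t-t_0)+o_P(\delta),
\]
uniformly over the critical values $t\le2.9b$ of BH at the two levels $qe^{\pm\delta}$. The largest nonnull score is at most $\{2\sqrt2+o_P(1)\}b$, and $2\sqrt2<2.9$.

Recall that $\max(1+f)=1/q$. With probability tending to one, BH at level $qe^\delta$ therefore selects a critical value below $2.9b$ and has FDP $q+o_P(1)$. With probability tending to one, BH at level $qe^{-\delta}$ has no feasible critical value below $2.9b$, so all its rejections are false. By the identity of \citet{simes} for the independent nulls, it makes a rejection with probability at least $q-o(1)$.

On that event set $\widetilde P_j=\min\{1,e^\delta\bPhi(Z_j)\}$, and otherwise set $\widetilde P_j=e^{-\delta}\bPhi(Z_j)$. The FDR is at least $q+(1-q)q-o(1)$.
\end{proof}

In the second construction there is no adversary. Negative correlation among the nonnulls creates an exact tangency, and the error in a sample variance decides whether the boundary is crossed.

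\begin{theorem}[Signs involving the nulls are not sufficient]\label{thm:nullindex}
Fix $0<q\le1/5$. For each $n$, there is a model with $n$ iid subjects and $m=O(n)$ uniformly sub-Gaussian coordinates of unit variance with the following properties. The null coordinates are centered Gaussian, and every correlation involving a null is nonnegative. Ordinary BH at level $q$, applied to the one-sample $t$-statistics, has $\liminf_{n\to\infty}\FDR>q$.
\end{theorem}

\begin{proof}
Fix a large integer $J$. The constants $c$ below do not depend on $J$. Put $B(t)=(J+2)\bPhi(t)/q$. Define $t_*$ by $B(t_*)=2$, and let
\[
\Delta=1/|B'(t_*)|=1/\{2\lambda(t_*)\}\asymp(\log J)^{-1/2}.
\]
For one subject, take independent standard normal $\xi_1,\ldots,\xi_J,\zeta$, and put $\xi_0=\sqrt2\,\zeta\,\one\{\sum_{j\ge1}\xi_j>0\}$. The variables $\xi_0,\ldots,\xi_J$ are uncorrelated with unit variance. The null coordinates are $n$ copies of each of $\xi_1,\ldots,\xi_J$. The $2n$ nonnull coordinates are $n^{-1/2}\nu_i\pm\xi_0$, where $\nu_i=t_*-\Delta+2\Delta i/n>0$ for $1\le i\le n$. Then $m=(J+2)n$. A critical value $t$ is feasible when at least $nB(t)$ scores reach it.

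\emph{Reduction to a Gaussian law.} The null scores are copies of $T_1,\ldots,T_J$. The nonnull scores are $(\nu_i\pm G)/\widehat\sigma$, where $G$ is the normalized sum of the observations of $\xi_0$ and $\widehat\sigma^2=1+H/\sqrt n$ is their sample variance.

The sum of two independent copies of $(\xi_j,\xi_j^2)_{j=0}^J$ has an absolutely continuous component. By Prokhorov's theorem, the central limit theorem for this vector holds in total variation \citep[see][]{bc}. Studentization is a map that converges to the identity in $C^1$ on compact sets. Hence $(T_1,\ldots,T_J,G,H)$ also converges in total variation. In the limit, $T_1,\ldots,T_J,G$ are independent standard normal variables, and
\[
H=\gamma\sum_{j=1}^JT_j+H',\qquad\gamma=\E(\xi_0^2\xi_1)=\sqrt{2/(\pi J)},
\]
with independent $H'\sim N(0,5-2/\pi)$. At a cost of $o(1)$, we compute the FDR under this law, truncating $\widehat\sigma^2$ below at $1/4$.

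Let $t^\circ$ be the critical value selected when the first null block is set to $+\infty$. That block is rejected exactly when $T_1\ge t^\circ$, and there are then $nB(t^\circ)$ rejections. By symmetry,
\[
\FDR=\frac{Jq}{J+2}\,\E\frac{\one\{T_1\ge t^\circ\}}{\bPhi(t^\circ)}+o(1).
\]
Condition on $(T_2,\ldots,T_J,G)$, and list the critical values as $0<s_1<\cdots<s_m$. The conditional expectation equals $\sum_i\Pr(t^\circ=s_i\mid T_1\ge s_i)$, which is
\begin{equation}\label{eq:tel}
1+\sum_{i<m}\big\{\Pr(t^\circ>s_i\mid T_1\ge s_{i+1})-\Pr(t^\circ>s_i\mid T_1\ge s_i)\big\}.
\end{equation}
Every summand is nonnegative, because $t^\circ$ is nondecreasing in $H$ and $\gamma>0$.

\emph{The tangency.} Let $V(t)=\#\{2\le j\le J:T_j\ge t\}$. Consider the event
\[
\mathcal E=\Big\{|G|\le\Delta/4,\ \Big|\sum_{j\ge2}T_j\Big|\le2\sqrt J,\ V(t)<B(t)/4\text{ for all }t\Big\}.
\]
By Simes' identity, the last condition fails with probability at most $4q\le0.8$. The second fails with probability at most $0.05$. Thus $\Pr(\mathcal E)\ge c\Delta$.

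On $\mathcal E$, $V(t)\ge1$ implies $3+V(t)<B(t)$. With the first block at $+\infty$, a critical value $t$ is therefore feasible exactly when $1+N_1(t)/n\ge B(t)$, where $N_1(t)$ counts the nonnull scores that reach $t$. The contributions of $G$ to the two nonnull blocks cancel. For $|H|\le1$, $t\le t_*+\Delta/2$ and large $n$, this gives
\[
1+N_1(t)/n\le2-(t\widehat\sigma-t_*)/\Delta+2/n,
\]
with equality up to $O(1/n)$ when $|t-t_*|\le\Delta/2$.

The line $2-(t-t_*)/\Delta$ is tangent at $t_*$ to $B$, which is strictly convex on $(0,\infty)$. Three facts follow for large $n$. At $H=-1$, the critical value $t_*$ is feasible. At $H=1$, no critical value up to $t_*+\Delta/2$ is feasible. For $|H|\le1$, none in $I=[t_*+\Delta/4,t_*+\Delta/2]$ is feasible. By monotonicity, there is $h_0\in[-1,1]$ such that $\{t^\circ>s\}=\{H>h_0\}$ almost surely for all $s\in I$.

The summands of \eqref{eq:tel} with $s_i,s_{i+1}\in I$ now telescope. The function $\pi_*(y)=\Pr(H>h_0\mid T_1=y)$ is increasing, and on $\mathcal E$ it has $\pi_*'\ge c\gamma$ throughout $[t_*,t_*+2]$. Hence, for $t\in I$,
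\[
\frac d{dt}\Pr(H>h_0\mid T_1\ge t)=\lambda(t)\,\E\{\pi_*(T_1)-\pi_*(t)\mid T_1\ge t\}\ge c\gamma .
\]
Thus \eqref{eq:tel} is at least $1+c\gamma\Delta$ on $\mathcal E$ and at least one elsewhere. We conclude that
\[
\liminf_{n\to\infty}\FDR\ge\frac{Jq}{J+2}\Big(1+\frac c{\sqrt J\log J}\Big),
\]
which exceeds $q$ for large $J$.
\end{proof}

\section{Discussion}

Checking every pair of signs provides a protection that the exact Gaussian theory does not reveal. Correlations between nonnull coordinates play no part in the positive regression condition. They can nevertheless determine whether its guarantee persists when the scores are only approximately Gaussian.

The relative error that ordinary BH tolerates under nonnegative correlation is a negative power of $\log m$. Theorems~\ref{thm:stable} and~\ref{thm:polylog} place the exponent between $1/3$ and $35/2$, and we do not know its value. The growth of $m$ allowed in Theorem~\ref{thm:robust} is also much slower than the range $\log m=o(n^{1/3})$ available under independence \citep{ls}.

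The guarantees in Section~\ref{sec:robust} contain a remainder, unlike the exact Gaussian guarantee of \citet{oh}. We have not treated two-sided tests, or unequal weights together with strictly negative means. The violation in Theorem~\ref{thm:nullindex} is small and uses a singular correlation matrix. Whether a lower eigenvalue bound prevents it remains open.

\end{document}
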